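\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{When does disturbance attenuation imply that the stable manifold covers the state space in nonlinear $H_\infty$ control?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies the global extent of the stable manifold associated with the Hamilton--Jacobi--Isaacs equation of nonlinear $H_\infty$ control. The systems are affine in the inputs, satisfy stabilizability and detectability conditions, and cannot escape to infinity at finite cost. Suppose that a controller depending continuously on the disturbance achieves the attenuation level $\gamma_0$. We prove that each state lies in the projection of the stable manifold for almost every $\gamma>\gamma_0$, and that for almost every such $\gamma$ the projection contains an open set of full measure. Exceptional levels do occur: there is an analytic planar system for which one feedback achieves all positive levels, while the projection at $\gamma=1$ is bounded. For a class of smooth, incrementally stabilizable systems with constant input matrices, the stable manifold carries the gradient of a global nonnegative Sobolev solution of the equation, again for almost every $\gamma>\gamma_0$.
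\end{abstract}

\section{Introduction}
Nonlinear $H_\infty$ control seeks a feedback that keeps the $L^2$-gain from a disturbance to a penalized output below a level $\gamma$. It can be approached through the Hamilton--Jacobi--Isaacs equation (HJIE) or through the Hamiltonian system of its characteristics. For stabilizable and detectable linear systems, a basic theorem \cite{DGKF} joins the two approaches. If a level below $\gamma$ can be achieved, then the Hamiltonian matrix is hyperbolic and its stable subspace projects onto the state space. This subspace is the graph of the stabilizing solution of the Riccati equation.

For nonlinear systems the subspace becomes a stable manifold $\Lambda_\gamma$. Van der Schaft \cite{vdS} showed that, when the linearized problem is solvable, $\Lambda_\gamma$ is near the equilibrium the graph of the gradient of a solution of the HJIE. See also \cite{IA} and, for recent local results, \cite{CWZ,KS}. The manifold can be computed far from the equilibrium \cite{SvdS,CWZ}, but the local theory does not tell which states it reaches. The global theory of the HJIE uses viscosity solutions \cite{Soravia}. The works that relate these to Lagrangian manifolds \cite{Day,McC} start from a manifold lying over the region of interest, for instance one with a generating function quadratic at infinity.

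In the absence of disturbances, Sakamoto \cite{Sak} proved under detectability and growth conditions that the stable manifold covers the stabilizable region. He showed that an optimal trajectory exists and lifted it to the manifold. This argument is not available in $H_\infty$ control. The cost of the game is indefinite, an open-loop saddle point need not exist, and a bound on the cost does not bound the inputs. We know of no earlier result that derives the global covering property from solvability of the nonlinear $H_\infty$ problem.

In this paper we assume a stabilizable linear part, linear and zero-state detectability, and no escape to infinity at finite cost. We show that if a controller depending continuously on the disturbance achieves the level $\gamma_0$, then each state is covered by $\Lambda_\gamma$ for \emph{almost every} $\gamma>\gamma_0$ (Theorem~\ref{thm:cover}). No convexity or smallness is required, and there is a regional version (Corollary~\ref{cor:region}). For smooth systems with constant input matrices and a contraction property, condition (H3) below, we also obtain for almost every $\gamma>\gamma_0$ a global nonnegative $H^1_{\rm loc}$ solution of the HJIE whose gradient lies on $\Lambda_\gamma$ (Theorem~\ref{thm:W}). In contrast to the linear case, both statements become false if ``almost every'' is replaced by ``every'' (Theorem~\ref{thm:exc}). These results are necessary conditions for solvability. We do not claim that a folded stable manifold yields a controller.

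The proof uses the given controller to build a linking for the cost of the game. The deformations are of the type introduced by Benci and Rabinowitz \cite{BR}. Bounds come from Struwe's monotonicity method \cite{Struwe} (see also \cite{Jeanjean,SZ}), which we apply in $\gamma$, uniformly in the horizon. Selecting a solution of a Hamilton--Jacobi equation by minimax is an idea of Chaperon, Sikorav and Viterbo; see \cite{Chaperon,Roos}.

Finite horizon extremals are constructed in \S~\ref{sec:ext}. In \S~\ref{sec:man} we pass to the infinite horizon and prove the three theorems. In \S~\ref{sec:app} we treat lower bounds on achievable levels, a class without exceptional levels, and the turnpike property. The Appendix contains the a priori estimates.

\section{Existence of finite horizon extremals}\label{sec:ext}
We consider
\begin{equation}\label{sys}
\dot x=f(x)+g(x)u+k(x)w,\qquad x(0)=x_0,
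\end{equation}
with state $x\in\R^n$, control $u\in\R^m$ and disturbance $w\in\R^l$, and a penalty $h\ge0$. The maps $f,g,k,h$ are $C^2$, with $f(0)=0$ and $h(0)=0$. Put $A=Df(0)$, $B=g(0)$, $E=k(0)$ and $D^2h(0)=C^\top C$. For inputs in $L^2(0,T)$, whose norm is written $\|\cdot\|$, let
\[
J_T(u,w)=\int_0^T \tfrac12|u|^2+h(x)\,dt,\qquad N(w)=\tfrac12\|w\|^2 .
\]
We set $J_T=\infty$ if the solution does not exist on $[0,T]$. The letter $K$ denotes constants that may change from line to line. The following two hypotheses are in force throughout the paper.
\begin{itemize}
\item[(H1)] $(A,B)$ is stabilizable and $(C,A)$ is detectable. Every bounded solution of $\dot x=f(x)$ on $[0,\infty)$ along which $h=0$ tends to $0$.
\item[(H2)] For each $b$ there is an $R$, independent of $T$, such that $|x_0|\le b$ and $J_T(u,w)+N(w)\le b$ imply $|x(T)|\le R$.
\end{itemize}
Hypothesis (H2) holds if, for some $q\ge0$ and all large $|x|$,
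\begin{equation}\label{growth}
|f(x)|\le K|x|^{q+1},\qquad |g(x)|+|k(x)|\le K|x|^{q/2+1},\qquad h(x)\ge |x|^q/K .
\end{equation}
Indeed, $\frac{d}{dt}\log|x|\le K(h+|u|^2+|w|^2)$ for large $|x|$. This includes the growth conditions of \cite[Theorem~2.6]{Sak}.

The HJIE at level $\gamma>0$ is $H_\gamma(x,\nabla W)=0$, where
\[
H_\gamma(x,p)=p^\top f(x)-\tfrac12|g(x)^\top p|^2+\tfrac1{2\gamma^2}|k(x)^\top p|^2+h(x).
\]
Its Hamiltonian system is
\begin{equation}\label{ham}
\dot x=\nabla_pH_\gamma(x,p),\qquad \dot p=-\nabla_xH_\gamma(x,p).
\end{equation}
To a solution $z=(x,p)$ we attach the inputs $u=-g(x)^\top p$ and $w=\gamma^{-2}k(x)^\top p$. A solution on $[0,T]$ with $x(0)=x_0$ and $p(T)=0$ is called a \emph{$T$-extremal from $x_0$}.

\begin{definition}\label{def:level}
A \emph{controller} at $x_0$ is a family of maps $u=\mathcal U_T(w)$, $T>0$, that are continuous in the $L^2(0,T)$ norms. It \emph{achieves the level $\gamma_0$ with bias $\beta(x_0)<\infty$} if
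\[
J_T(\mathcal U_T(w),w)\le\gamma_0^2N(w)+\beta(x_0)\qquad\text{for all }T\text{ and }w.
\]
The \emph{critical level} $\gamma_*(x_0)\in[0,\infty]$ is the infimum of the numbers $\gamma_1>0$ for which there are $\rho>0$ and a controller, defined at least for $\|w\|\le\rho$, such that
\begin{equation}\label{ball}
J_T(\mathcal U_T(w),w)\le\tfrac12\gamma_1^2\rho^2\qquad\text{for all }T\text{ and all }\|w\|\le\rho .
\end{equation}
\end{definition}

Locally Lipschitz static or dynamic feedbacks are controllers as long as the closed-loop solutions exist. Causality is not required.

\begin{lemma}\label{lem:level}
\begin{itemize}
\item[(i)] If a controller achieves the level $\gamma_0$ at $x_0$, then $\gamma_*(x_0)\le\gamma_0$.
\item[(ii)] Let $V\ge0$ be $C^2$ and satisfy $H_{\gamma_0}(x,\nabla V)\le0$ on $\{V<b\}$, where $0<b\le\infty$. Then $\gamma_*\le\gamma_0(1-V/b)^{-1/2}$ on this set. If $b=\infty$, the feedback $u=-g^\top\nabla V$ achieves the level $\gamma_0$ with bias $V$.
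\item[(iii)] If some $u\in L^2_{\rm loc}$ gives $x(t)\to0$ when $w=0$, then $\gamma_*(x_0)<\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), let $\rho\to\infty$.

For (ii), use $u=-g^\top\nabla V$. Completing the square gives $V(x(t))+J_t\le V(x_0)+\gamma_0^2N(w)$ while $x$ stays in $\{V<b\}$. Take $b'\in(V(x_0),b)$ and define $\rho$ by $\gamma_0^2\rho^2/2=b'-V(x_0)$. For $\|w\|\le\rho$ the trajectory stays in $\{V\le b'\}$, does not escape by (H2), and has $J_T\le b'$. So $\gamma_*(x_0)^2\le 2b'/\rho^2$, and we let $b'\to b$.

For (iii), let $A+BG$ be Hurwitz. Under $u=Gx$, a quadratic Lyapunov function $v$ satisfies $\dot v\le-|x|^2+K|w|^2$ on some set $\{v\le\delta\}$. The given control brings the state into $\{v<\delta/2\}$ at some time, and it does so for all $\|w\|\le\rho$ if $\rho$ is small. Switch to $u=Gx$ at that time. If $K\rho^2<\delta/2$, the state remains in $\{v<\delta\}$, and $J_T$ is bounded independently of $T$ and $w$.
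\end{proof}

We write $\lambda=\gamma^2$ and $F_\lambda=J_T-\lambda N$. By Lemma~\ref{lem:fixedT}, where $J_T$ is finite,
\begin{equation}\label{grad}
\nabla F_\lambda(u,w)=\bigl(u+g(x)^\top p,\ k(x)^\top p-\lambda w\bigr).
\end{equation}
Here, with $g_i,k_i$ the columns of $g,k$, the costate solves
\begin{equation}\label{adj}
-\dot p=\Bigl(Df+\sum_iu_iDg_i+\sum_iw_iDk_i\Bigr)^{\!\top}p+\nabla h,\qquad p(T)=0 .
\end{equation}
Thus the critical points of $F_\lambda$ are the inputs of the $T$-extremals.

Fix $T,\rho>0$ and let $D$ be the closed ball of radius $\rho$ in $L^2((0,T);\R^l)$. Let $\Gamma(x_0,\lambda)$ be the class of continuous maps $\sigma=(\sigma_u,\sigma_w)$ from $D$ to the space of input pairs such that
\begin{itemize}
\item[(a)] $J_T+N$ is bounded on $\sigma(D)$;
\item[(b)] $\sigma_w(\omega)=\theta(\omega)(\omega-\Psi(\omega))$, where $\theta:D\to[1,\infty)$ is continuous, $\Psi$ is continuous with relatively compact range, and $\theta=1$, $\Psi=0$ on $\partial D$;
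\item[(c)] $\sup_{\partial D}F_\lambda\circ\sigma<0$.
\end{itemize}
With the convention $\inf\emptyset=\infty$, define
\[
c_{T,\rho}(x_0,\lambda)=\inf_{\sigma\in\Gamma(x_0,\lambda)}\ \sup_{D}F_\lambda\circ\sigma .
\]

\begin{proposition}\label{prop:minimax}
The function $c=c_{T,\rho}(x_0,\cdot)$ is nonnegative and nonincreasing. If (\ref{ball}) holds, then $c(\lambda)\le\gamma_1^2\rho^2/2$ for $\lambda>\gamma_1^2$. If $c$ is finite near $\lambda$ and differentiable at $\lambda$, then there is a $T$-extremal from $x_0$ at level $\sqrt\lambda$ with
\[
F_\lambda(u,w)=c(\lambda),\qquad N(w)\le-c'(\lambda).
\]
\end{proposition}
\begin{proof}
\underline{Step 1.} Let $\sigma\in\Gamma(x_0,\lambda)$ and extend $\Psi$ by zero outside $D$. By Schauder's theorem $\Psi$ has a fixed point $\omega$, which must lie in $D$. Then $\sigma_w(\omega)=0$, so $F_\lambda(\sigma(\omega))\ge0$. Hence $c\ge0$. As $\lambda$ increases, $F_\lambda$ decreases and the class grows, so $c$ is nonincreasing. Under (\ref{ball}), the map $\sigma(\omega)=(\mathcal U_T(\omega),\omega)$ belongs to the class for $\lambda>\gamma_1^2$ and gives the upper bound.

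\underline{Step 2.} Write $c=c(\lambda)$ and $d=-c'(\lambda)$, and suppose that the extremal does not exist. By Lemma~\ref{lem:fixedT}(iii) there is an $\varepsilon>0$ such that $\|\nabla F_\lambda\|\ge\varepsilon$ on
\[
Z=\{|F_\lambda-c|\le\varepsilon,\ N\le d+\varepsilon\}.
\]
Since $J_T+N$ is bounded on $Z$, parts (i) and (ii) of that lemma give a $\tau_0>0$ such that
\begin{equation}\label{step}
F_\lambda(\zeta-\tau\nabla F_\lambda(\zeta))\le F_\lambda(\zeta)-\tau\varepsilon^2/2
\qquad(\zeta\in Z,\ 0\le\tau\le\tau_0).
\end{equation}
For all small $\delta>0$ there is a $\sigma\in\Gamma(x_0,\lambda-\delta)$ with
\[
\sup_DF_{\lambda-\delta}\circ\sigma\le c+\delta(d+\varepsilon/2).
\]
Fix such $\delta$ and $\sigma$ with $\delta(d+\varepsilon)<\min(\varepsilon,\tau_0\varepsilon^2/2)$. Since $\delta N=F_{\lambda-\delta}-F_\lambda$, we have $\sigma(\omega)\in Z$ whenever $F_\lambda(\sigma(\omega))\ge c-\delta\varepsilon/2$.

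\underline{Step 3.} By (c) and $c\ge0$, there is an $\eta\in(0,\delta\varepsilon/2]$ with $F_\lambda\circ\sigma\le c-\eta$ on $\partial D$. Choose a continuous $\tau:D\to[0,\tau_0]$ that vanishes where $F_\lambda\circ\sigma\le c-\eta$ and equals $\tau_0$ where $F_\lambda\circ\sigma\ge c-\eta/2$. Put
\[
\tilde\sigma=\sigma-\tau\,\nabla F_\lambda\circ\sigma .
\]
By (\ref{grad}), $\tilde\sigma_w$ has the form in (b) with
\[
\tilde\theta=(1+\lambda\tau)\theta,\qquad \tilde\Psi=\Psi+\tau\,k(x)^\top p/\tilde\theta .
\]
Where $\tau\ne0$ we have $\sigma(\omega)\in Z$, so $\tilde\Psi$ has relatively compact range by Lemma~\ref{lem:fixedT}(i). Property (a) follows from (\ref{step}) and the boundedness of $\nabla F_\lambda$ on $Z$. Also $\tilde\sigma=\sigma$ on $\partial D$. Thus $\tilde\sigma\in\Gamma(x_0,\lambda)$. But (\ref{step}) gives
\[
\sup_DF_\lambda\circ\tilde\sigma\le\max\{c-\eta/2,\ c+\delta(d+\varepsilon)-\tau_0\varepsilon^2/2\}<c,
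\]
which is a contradiction.
\end{proof}

\section{Stable manifold analysis of the Isaacs Hamiltonian system}\label{sec:man}
Let $\Lambda_\gamma$ be the set of points whose solution of (\ref{ham}) exists on $[0,\infty)$ and tends to the origin, and let $\pi(x,p)=x$. Since $H_\gamma$ is conserved, it vanishes on $\Lambda_\gamma$.

\subsection{The covering property}
\begin{proposition}\label{prop:hyp}
If $\gamma>\gamma_*(x_0)$ for some $x_0$, then the origin is a hyperbolic equilibrium of (\ref{ham}). Consequently $\Lambda_\gamma$ is an injectively immersed $C^1$ manifold of dimension $n$.
\end{proposition}
\begin{proof}
Take $\gamma_1<\gamma$, $\rho$ and $\mathcal U_T$ as in (\ref{ball}). If the origin is not hyperbolic, the linearization has a nonzero real periodic (possibly constant) solution
\[
\dot\xi=A\xi+B\nu+E\omega,\quad \dot\eta=-A^\top\eta-C^\top C\xi,\qquad
\nu=-B^\top\eta,\quad\omega=\gamma^{-2}E^\top\eta .
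\]
Let $T$ be a multiple of the period. Integrating $\frac{d}{dt}(\eta^\top\xi)$ gives $\|C\xi\|^2+\|\nu\|^2=\gamma^2\|\omega\|^2$. If $\omega=0$, then $C\xi=0$ and $B^\top\eta=0$, and (H1) forces $\xi=\eta=0$. We may therefore scale the solution so that $\|\omega\|=\rho$. Then $\xi$ and $\eta$ are uniformly $O(T^{-1/2})$ as $T\to\infty$.

Let $x$ solve (\ref{sys}) with $w=\omega$ and $u=\mathcal U_T(\omega)$. By Lemma~\ref{lem:uniform}, $x$ is bounded in $L^\infty\cap L^2$ uniformly in $T$. Hence $\dot x-Ax-Bu-E\omega$ is bounded in $L^1$. Integrating $\frac d{dt}(\eta^\top x)$ yields
\[
\gamma^2\rho^2=\int_0^T(C\xi)^\top Cx+\nu^\top u\,dt+o(1).
\]
For each $\varepsilon>0$ we have $|Cx|\le\sqrt{2h(x)}+\varepsilon|x|+K_\varepsilon|x|^2$. The Cauchy--Schwarz inequality now gives
\[
\gamma^2\rho^2\le\gamma\rho\sqrt{2J_T(u,\omega)}+K\varepsilon+o(1)\le\gamma\gamma_1\rho^2+K\varepsilon+o(1),
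\]
with $K$ independent of $\varepsilon$. This contradicts $\gamma>\gamma_1$.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $z_j$ be $T_j$-extremals from $x_0$ at levels $\gamma_j\to\gamma>0$, with $T_j\to\infty$ and $J_{T_j}+N$ bounded. Then a subsequence converges locally uniformly to a bounded, square integrable solution $z$ of (\ref{ham}) on $[0,\infty)$. In particular $x_0\in\pi(\Lambda_\gamma)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:uniform} the $z_j$ are bounded in $L^\infty\cap L^2$, and so they are uniformly Lipschitz. Apply the Arzel\`a--Ascoli theorem and Fatou's lemma. A Lipschitz, square integrable function tends to zero.
\end{proof}

\begin{theorem}\label{thm:cover}
Assume (H1) and (H2).
\begin{itemize}
\item[(i)] For every $x_0\in\R^n$, we have $x_0\in\pi(\Lambda_\gamma)$ for almost every $\gamma>\gamma_*(x_0)$.
\item[(ii)] Let $\gamma_*\le\gamma_0$ on an open set $U$. Then, for almost every $\gamma>\gamma_0$, the set $\pi(\Lambda_\gamma)$ contains an open subset of $U$ whose complement in $U$ has measure zero.
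\end{itemize}
In particular, (ii) holds with $U=\R^n$ if the level $\gamma_0$ is achieved at every initial state.
\end{theorem}
\begin{proof}
(i) Take $\gamma_1,\rho$ as in (\ref{ball}) and put $c_j=c_{j,\rho}(x_0,\cdot)$ for $j\in\mathbb N$. On $(\gamma_1^2,\infty)$ these functions are nonincreasing, with values in $[0,\gamma_1^2\rho^2/2]$. Outside a null set they are all differentiable, and Fatou's lemma gives
\begin{equation}\label{fatou}
\int_{\gamma_1^2}^\infty\liminf_{j\to\infty}\,(-c_j'(\lambda))\,d\lambda\le\tfrac12\gamma_1^2\rho^2 .
\end{equation}
So for almost every $\lambda>\gamma_1^2$, the numbers $-c_j'(\lambda)$ are bounded along a subsequence. Along it, Proposition~\ref{prop:minimax} gives $j$-extremals for which $N$ and $J_j=c_j(\lambda)+\lambda N$ are bounded. Lemma~\ref{lem:limit} applies. Finally let $\gamma_1\to\gamma_*(x_0)$ along a sequence.

(ii) Let $\mathcal G_i$ be the set of $(x_0,\gamma)$ with $1/i\le\gamma\le i$ for which some solution of (\ref{ham}) on $[0,\infty)$ with $x(0)=x_0$ has $L^\infty$ and $L^2$ norms at most $i$. Each $\mathcal G_i$ is compact. By the proof of (i), for each $x_0\in U$ the set $\bigcup_i\mathcal G_i$ contains $(x_0,\gamma)$ for almost every $\gamma>\gamma_0$. Fubini's theorem shows that, for almost every $\gamma>\gamma_0$, almost every point of $U$ is in $\pi(\Lambda_\gamma)$. By Proposition~\ref{prop:hyp}, $\pi|_{\Lambda_\gamma}$ is a $C^1$ map between manifolds of dimension $n$. Its critical values form a null set by Sard's theorem, and the image of its regular points is open.
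\end{proof}

\begin{corollary}\label{cor:region}
Let $V\ge0$ be $C^2$ with $H_{\gamma_0}(x,\nabla V)\le0$ on $\{V<b\}$, where $0<b\le\infty$. For almost every $\gamma>\gamma_0$, the set $\pi(\Lambda_\gamma)$ contains an open subset of full measure in
\[
\{x\mid V(x)<(1-\gamma_0^2/\gamma^2)\,b\}.
\]
\end{corollary}
\begin{proof}
For each rational $\gamma_1>\gamma_0$, Lemma~\ref{lem:level}(ii) gives $\gamma_*\le\gamma_1$ on $\{V<(1-\gamma_0^2/\gamma_1^2)b\}$. Apply Theorem~\ref{thm:cover}(ii) to these sets and take the union over $\gamma_1<\gamma$.
\end{proof}

\begin{remark}
If $k=0$, then $\Lambda_\gamma$ does not depend on $\gamma$. Theorem~\ref{thm:cover}(i) and Lemma~\ref{lem:level}(iii) then recover \cite[Theorem~3.2(ii)]{Sak}. In general the null set in (i) may depend on $x_0$. We do not know whether, in (ii), all of $U$ is covered for almost every $\gamma$.
\end{remark}

\subsection{A global solution carried by the stable manifold}
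The manifold may have many sheets over a point. To assemble them into one solution of the HJIE we use the following condition.
\begin{itemize}
\item[(H3)] The maps $f,h$ are $C^\infty$, the matrices $g=B$, $k=E$ are constant, and $\sqrt h$ is globally Lipschitz. There are a globally Lipschitz map $\kappa$ and a symmetric $P>0$ such that $\hat f=f+B\kappa$ satisfies $(x-y)^\top P(\hat f(x)-\hat f(y))\le-|x-y|^2$ for all $x,y$.
\end{itemize}

The \emph{action} of a solution of (\ref{ham}) is the integral of
\[
h+\tfrac12|u|^2-\tfrac12\gamma^2|w|^2=H_\gamma-p^\top\dot x .
\]
When the origin is hyperbolic, $\Lambda_\gamma$ and the unstable manifold $\Lambda^u_\gamma$ are simply connected and Lagrangian \cite{vdS}. Let $S$ and $S^u$ be the primitives of $p^\top dx$ on them that vanish at the origin. The forward orbit of $z\in\Lambda_\gamma$ has action $S(z)$, and the backward orbit of $z\in\Lambda_\gamma^u$ has action $-S^u(z)$.

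In Lemma~\ref{lem:limit}, part of the action may be lost in excursions at later and later times. This splitting is familiar from the theory of homoclinic orbits \cite{CES}. The next lemma restricts the possible losses.

\begin{lemma}\label{lem:split}
Let the data be $C^\infty$ and the origin hyperbolic at level $\gamma$. There is a Borel null set $\mathcal A_\gamma\subset\R$ with the following property. If $z_j\to z$ as in Lemma~\ref{lem:limit}, with $\gamma_j=\gamma$, and the actions of the $z_j$ converge to $a$, then $a-S(z(0))\in\mathcal A_\gamma$.
\end{lemma}
\begin{proof}
By hyperbolicity there is a quadratic form whose derivative along (\ref{ham}) is at least $|z|^2$ in a ball $|z|\le\delta$. So an orbit segment in this ball, on an interval $[t,t']$, has action at most $K(|z(t)|^2+|z(t')|^2)$ in absolute value.

The $z_j$ are uniformly Lipschitz and bounded in $L^2$. Hence the times at which $|z_j|\ge\delta$ are covered by a bounded number of unit intervals. Along a subsequence, these times are within bounded distance of times $0=t_j^0<\dots<t_j^r=T_j$ whose gaps tend to infinity. We may assume that each $z_j(t^i_j+\cdot)$ converges locally uniformly to a solution $z^i$, which is bounded and square integrable. Here $z^0=z$, the solutions $z^1,\dots,z^{r-1}$ tend to zero in both time directions, and $z^r$ is a backward orbit in $\Lambda^u_\gamma$ ending on $\{p=0\}$.

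As $j\to\infty$, the absolute value of the action on $[t_j^i+R,t_j^{i+1}-R]$ has upper limit at most $K(|z^i(R)|^2+|z^{i+1}(-R)|^2)$ for large $R$. This tends to zero as $R\to\infty$. Therefore
\begin{equation}\label{sum}
a-S(z(0))=\sum_{i=1}^{r-1}(S-S^u)(z^i(0))-S^u(z^r(0)).
\end{equation}

Let $M$ be $\Lambda_\gamma$ with $S_M=S$, or $\{p=0\}$ with $S_M=0$. On $M\times\Lambda_\gamma^u$ define
\[
\Phi\bigl((x,p),(x',p')\bigr)=S_M(x,p)-S^u(x',p')-p^\top(x-x').
\]
Then $d\Phi=(p-p')^\top dx'-(x-x')^\top dp$, which vanishes where the two points coincide. So (\ref{sum}) is a critical value of a sum of $r$ such functions on a product manifold. Let $\mathcal A_\gamma$ be the union over $r$ of the sets of these critical values. It is $\sigma$-compact, and it is null by Sard's theorem.
\end{proof}

\begin{theorem}\label{thm:W}
Assume (H1)--(H3), and suppose that at every $x\in\R^n$ a controller achieves the level $\gamma_0$ with bias $\beta(x)$. For almost every $\gamma>\gamma_0$ there is a locally bounded $W_\gamma\in H^1_{\rm loc}(\R^n)$ such that $0\le W_\gamma\le\beta$ and
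\[
(x,\nabla W_\gamma(x))\in\Lambda_\gamma,\qquad H_\gamma(x,\nabla W_\gamma(x))=0\qquad\text{for almost every }x\in\R^n .
\]
Moreover, $W_\gamma\le V$ for every $C^2$ function $V\ge0$ that satisfies $H_{\gamma_1}(x,\nabla V)\le0$ on $\R^n$ for some $\gamma_1<\gamma$.
\end{theorem}
\begin{proof}
Put $c_j=c_{j,j}$, so that both the horizon and the radius equal $j$. For $\lambda>\gamma_0^2$ and large $j$, the graph of the controller belongs to $\Gamma(x,\lambda)$ and gives $0\le c_j(x,\lambda)\le\beta(x)$. In the same way, $c_j(x,\lambda)\le V(x)$ for $\lambda>\gamma_1^2$ and large $j$.

\underline{Step 1.} We compare two initial states. Let $(u,w)$ produce the trajectory $x(\cdot)$ from $x_0$. Starting from $y_0$, apply the same $w$ and the control $\hat u=u+\kappa(y)-\kappa(x)$. Then $\frac d{dt}(y-x)=\hat f(y)-\hat f(x)$, so $\|y-x\|\le K|y_0-x_0|$ by (H3). The map $(u,w)\mapsto\hat u$ is continuous. Since $\kappa$ and $\sqrt h$ are Lipschitz, the two costs satisfy
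\[
\hat J^{1/2}\le J^{1/2}+L|y_0-x_0|,
\]
with $L$ independent of $T$.

Composing $\sigma\in\Gamma(x_0,\lambda)$ with $(u,w)\mapsto(\hat u,w)$ preserves (a) and (b). It also preserves (c) for all $(y_0,\lambda')$ close to $(x_0,\lambda)$. It follows that $c_j$ is upper semicontinuous, hence Borel. For $0<\varepsilon\le1$,
\[
\hat J-(1+2\varepsilon)\lambda N\le(1+\varepsilon)(J-\lambda N)+2L^2|y_0-x_0|^2/\varepsilon-\varepsilon\lambda N .
\]
On $\partial D$ we have $N=j^2/2$, so the right side satisfies (c) when $j$ is large. Thus, for fixed $x,y,\lambda,\varepsilon$ and all large $j$,
\begin{equation}\label{harnack}
c_j(y,(1+2\varepsilon)\lambda)\le(1+\varepsilon)c_j(x,\lambda)+2L^2|y-x|^2/\varepsilon .
\end{equation}

\underline{Step 2.} Pass to a subsequence that converges at all rational points of $\R^n\times(\gamma_0^2,\infty)$, and put $W=\limsup_jc_j$. This function is Borel, is nonincreasing in $\lambda$, and satisfies (\ref{harnack}). In particular it is locally bounded.

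Let $\lambda<\lambda'$. Apply (\ref{harnack}) twice, through a rational point $(x,\lambda'')$ with $\lambda<\lambda''<\lambda'$. Letting $x\to y$ and then $\varepsilon\to0$ gives
\[
W(y,\lambda')\le\liminf_jc_j(y,\lambda).
\]
Hence $c_j(y,\lambda)\to W(y,\lambda)$ at every continuity point of $W(y,\cdot)$. Set $W_\gamma=W(\cdot,\gamma^2)$. The bounds in the statement hold for it.

\underline{Step 3.} Let $e$ be a unit vector and $t>0$. Taking $2\varepsilon\lambda=ts$ in (\ref{harnack}), we find on each compact set, for small $s>0$,
\[
W(x\pm se,\lambda+ts)-W(x,\lambda)\le Ks\,(t+1/t),
\]
with $K$ independent of $t$. The distribution $\mu=-\partial_\lambda W$ is a nonnegative Radon measure. Dividing by $s$ and letting $s\to0$ gives
\[
\pm\partial_eW\le t\mu+K(t+1/t).
\]
So $\partial_eW$ is a measure. Its singular part is bounded by $t\mu$ for every $t>0$, and therefore vanishes. Let $\mu_a$ be the density of the absolutely continuous part of $\mu$. Minimizing over rational $t$ gives $|\partial_eW|^2\le4K(\mu_a+K)$, which is locally integrable. By Fubini's theorem, $W_\gamma\in H^1_{\rm loc}$ for almost every $\gamma>\gamma_0$.

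\underline{Step 4.} Fix $x$. As in (\ref{fatou}), $\liminf_j(-\partial_\lambda c_j(x,\lambda))$ is finite for almost every $\lambda>\gamma_0^2$. Also $c_j(x,\lambda)\to W(x,\lambda)$ for almost every such $\lambda$. Since the $c_j$ are Borel and monotone in $\lambda$, these conditions define a measurable set of pairs $(x,\lambda)$. So for almost every $\gamma$, both hold at $\lambda=\gamma^2$ for almost every $x$. Fix such a $\gamma$ with $W_\gamma\in H^1_{\rm loc}$.

By Propositions~\ref{prop:minimax} and \ref{prop:hyp} and Lemmas~\ref{lem:limit} and \ref{lem:split}, for almost every $x$ there is a $z\in\Lambda_\gamma$ with $\pi(z)=x$ and $W_\gamma(x)-S(z)\in\mathcal A_\gamma$. By Sard's theorem we may suppose that $z$ is a regular point of $\pi|_{\Lambda_\gamma}$. The regular points are covered by countably many graphs $p=\nabla S_i(x)$ over open sets $O_i$, where $S_i$ is $S$ in the coordinate $x$. Hence the sets
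\[
\{x\in O_i\mid W_\gamma(x)-S_i(x)\in\mathcal A_\gamma\}
\]
cover almost all of $\R^n$. The gradient of a $W^{1,1}_{\rm loc}$ function vanishes almost everywhere on the preimage of a Borel null set \cite[Theorem~6.19]{LL}. So $\nabla W_\gamma=\nabla S_i$ almost everywhere on the $i$-th set, which completes the proof.
\end{proof}

\begin{remark}
The last assertion of the theorem corresponds to the minimality of the stabilizing Riccati solution. If $W_\gamma$ is $C^2$, the feedback $-B^\top\nabla W_\gamma$ achieves the level $\gamma$ by Lemma~\ref{lem:level}(ii). In general we claim neither this nor that $W_\gamma$ is a viscosity solution. For nonconvex Hamiltonians, minimax and viscosity solutions can differ \cite{Roos}.
\end{remark}

\subsection{Exceptional levels}
\begin{theorem}\label{thm:exc}
There are planar systems of each of the following kinds that satisfy (H1) and (H2) and for which $\pi(\Lambda_1)$ is bounded.
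\begin{itemize}
\item[(i)] The data are real analytic, and one polynomial feedback achieves every level $\gamma_0>0$ at every initial state.
\item[(ii)] Condition (H3) holds, $f$ is linear outside a compact set, and a linear feedback achieves a level $\gamma_0<1$ at every initial state.
\end{itemize}
Thus ``almost every $\gamma$'' cannot be replaced by ``every $\gamma$'' in Theorems~\ref{thm:cover} and \ref{thm:W}.
\end{theorem}
\begin{proof}
Write $x^\perp=(-x_2,x_1)^\top$ and $s=x_1x_2$, and let $(r,\varphi)$ be polar coordinates. In both cases we give a quadratic function $W$ such that
\begin{equation}\label{mech}
H_1(x,\nabla W)=0,\qquad \nabla_pH_1(x,\nabla W)=X(x):=x^\perp-\alpha(x)x,
\end{equation}
where $\alpha$ is smooth and bounded and $\alpha(0)>0$. The graph of $\nabla W$ is then invariant, and it carries the complete flow of $X$. Since $DX(0)$ is Hurwitz, the origin of (\ref{ham}) is hyperbolic and the graph coincides near it with the local stable manifold. By invariance, $\pi(\Lambda_1)$ is the basin of the origin for $X$. Along $X$ we have $\dot\varphi=1$ and $\frac d{dt}\log r=-\alpha$.

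(i) Let $\alpha=1-16s^2/(1+r^4)$ and
\begin{gather*}
f=(1+36s)x^\perp-\alpha x,\qquad g=3(-x_2,2x_1)^\top,\qquad k=6x^\perp,\\
h=s+\alpha\,(2x_1^2+x_2^2)+18s^2 .
\end{gather*}
Since $2r^2\le1+r^4$, we have $h\ge s+r^2+2s^2\ge r^2/2$. The matrix $A$ is Hurwitz and (\ref{growth}) holds with $q=2$, so (H1) and (H2) hold. For $W=x_1^2+x_2^2/2$ we have $g^\top\nabla W=0$ and $k^\top\nabla W=-6s$, and (\ref{mech}) follows by substitution. For $V=3r^2/2$ we have $k^\top\nabla V=0$ and $g^\top\nabla V=9s$. Thus for every $\gamma_0>0$,
\[
H_{\gamma_0}(x,\nabla V)=s-\alpha\,(x_1^2+2x_2^2)-\tfrac{45}2s^2\le s-r^2-\tfrac{13}2s^2\le0 .
\]
By Lemma~\ref{lem:level}(ii), the feedback $u=-9x_1x_2$ achieves every positive level.

We have $-\alpha\ge-1$ everywhere, and $-\alpha\ge-1+\frac{64}{17}\sin^22\varphi$ for $r\ge2$. The last expression has positive mean over a time $\pi/2$. An orbit of $X$ starting in $r\ge2e^{\pi/2}$ stays in $r\ge2$ during that time and ends with a larger radius. It therefore never reaches $r<2$, and the basin is bounded.

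(ii) Let $\chi$ be a smooth function with values in $[0,1]$ and compact support in $(0,\infty)$, with $\chi=1$ on $[1/2,2]$ and $|r\chi'(r)|\le1$. Let $\alpha=2-4\chi(r)\sin^22\varphi$ and
\begin{gather*}
f=x^\perp-\alpha x+(-16x_1,x_2)^\top,\qquad g=(0,1)^\top,\qquad k=(1,0)^\top,\\
h=(128+16\alpha)x_1^2+15s+(\alpha-\tfrac12)x_2^2 .
\end{gather*}
From $\alpha\ge-2$ and $\alpha x_2^2\ge2x_2^2-16x_1^2$ we get $h\ge80x_1^2+15s+\frac32x_2^2\ge r^2/2$. Since $|\nabla h|\le Kr$, the function $\sqrt h$ is Lipschitz. The derivative $Df$ is bounded, and $r|\nabla\alpha|\le12$ gives $\partial f_1/\partial x_1\le-2$. So (H3) holds with $P=I$ and $\kappa=-Kx_2$ for large $K$. These facts also give (H1) and (\ref{growth}).

Substitution shows that $W=8x_1^2+x_2^2/2$ satisfies (\ref{mech}), and that $V=17r^2/2$ satisfies
\[
H_1(x,\nabla V)=-h(x^\perp)\le-r^2/2 .
\]
Hence $H_{\gamma_0}(x,\nabla V)\le0$ for $\gamma_0^2=289/290$, and $u=-17x_2$ achieves this level. Where $\chi=1$ we have $\alpha=2\cos4\varphi$. Thus $r=\exp(-\frac12\sin4\varphi)$ is a periodic orbit of $X$, and it encloses the basin.
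\end{proof}

\section{Applications}\label{sec:app}
\subsection{Lower bounds on achievable levels}
Suppose that $\pi(\Lambda_\gamma)$ misses a state $x_0$ for a set of levels $\gamma>\gamma_0$ of positive measure. By Theorem~\ref{thm:cover}, no continuous controller achieves $\gamma_0$ at $x_0$, whatever its bias and even if it has memory or preview. By Theorem~\ref{thm:exc}, failure at a single level does not allow this conclusion.

\begin{ex}
Let $\dot x=u+k(x)w$ be scalar, with $h=x^2/2$ and $\bar k=\sup|k|<\infty$. Then $2H_\gamma=x^2-(1-k(x)^2/\gamma^2)p^2$. A point $x_0\ne0$ is missed for all $\gamma\le|k(x_0)|$, since $H_\gamma(x_0,\cdot)>0$. So no level below $\bar k$ is achieved at every state. This bound is exact: for $\gamma>\bar k$, a large multiple of $x^2$ satisfies the inequality in Lemma~\ref{lem:level}(ii). The linearization gives only the bound $|k(0)|$.
\end{ex}

\subsection{Systems with constant input matrices}
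There are no exceptional levels above one at which a Riccati inequality holds for all the Jacobians of $f$.

\begin{proposition}\label{prop:lmi}
Let $g=B$, $k=E$ and $h=|Cx|^2/2$. Suppose that a symmetric $Y>0$ satisfies
\[
Df(x)Y+YDf(x)^\top+YC^\top CY-BB^\top+\gamma_1^{-2}EE^\top\le0\qquad\text{for all }x .
\]
Then $\pi(\Lambda_\gamma)=\R^n$ for every $\gamma>\gamma_1$.
\end{proposition}
\begin{proof}
Averaging the inequality over the segment from $0$ to $x$ shows that $V=x^\top Y^{-1}x/2$ satisfies $H_{\gamma_1}(x,\nabla V)\le0$. For a fixed large $\rho$, we thus have $c_{T,\rho}(x_0,\lambda)\le V(x_0)$ for all $T$ and all $\lambda$ near $\gamma^2$. Proposition~\ref{prop:minimax} gives $\lambda_j\to\gamma^2$ and $j$-extremals with $J_j-\lambda_jN\le V(x_0)$. Along them,
\[
-\frac d{dt}\,p^\top Yp\le-|CYp|^2+2(CYp)^\top Cx+|u|^2-\frac{\lambda_j^2}{\gamma_1^{2}}|w|^2
\le|Cx|^2+|u|^2-\frac{\lambda_j^2}{\gamma_1^{2}}|w|^2 .
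\]
Integration gives $\lambda_j^2\gamma_1^{-2}N\le J_j$. Hence $\lambda_j(\lambda_j\gamma_1^{-2}-1)N\le V(x_0)$, and Lemma~\ref{lem:limit} applies.
\end{proof}

\begin{ex}
Let $\dot x=A_0x+B(\psi(x)+u)+Ew$, where $(A_0,B)$ is stabilizable and $\psi$ is smooth with bounded derivative and $\psi(0)=0$. Let $h$ be a positive definite quadratic form. The torque-driven inverted pendulum is of this type. If $A_0+BG$ is Hurwitz, then (H1)--(H3) hold with $\kappa=Gx-\psi(x)$, and this feedback achieves a finite level. Theorems~\ref{thm:cover} and \ref{thm:W} apply above every level that continuous controllers achieve globally, whether or not the inequality of Proposition~\ref{prop:lmi} can be solved there.
\end{ex}

\subsection{Turnpike analysis}
The finite horizon extremals satisfy a turnpike estimate of the kind used in \cite[\S~4.3]{Sak}, for most levels.

\begin{corollary}
Let $\gamma_*(x_0)<\gamma_1<\gamma_2$ and $\eta>0$. There is a constant $K$ with the following property. For every $T>0$, and every $\gamma\in(\gamma_1,\gamma_2)$ outside a set of measure at most $\eta$ that may depend on $T$, there is a $T$-extremal from $x_0$ such that
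\[
\bigl|\{t\in[0,T]\mid |x(t)|+|u(t)|+|w(t)|>\varepsilon\}\bigr|\le K/\varepsilon^2\qquad\text{for all }\varepsilon>0 .
\]
\end{corollary}
\begin{proof}
Take $\rho$ as in (\ref{ball}). The set of $\lambda>\gamma_1^2$ at which $-\partial_\lambda c_{T,\rho}>b$ has measure at most $\gamma_1^2\rho^2/(2b)$. Choose $b$ large, independently of $T$. At almost all other $\lambda\in(\gamma_1^2,\gamma_2^2)$, Proposition~\ref{prop:minimax} and Lemma~\ref{lem:uniform} give an extremal whose $L^\infty$ and $L^2$ norms are bounded independently of $T$. Chebyshev's inequality gives the estimate.
\end{proof}

\appendix
\section{Auxiliary estimates}
\begin{lemma}\label{lem:fixedT}
Fix $T,x_0,\lambda,b$ and let $Z_b=\{J_T+N\le b\}$. For an input pair $\zeta=(u,w)$ of finite cost, let $(x,p)$ solve (\ref{sys}), (\ref{adj}), and define $\nabla F_\lambda$ by (\ref{grad}).
\begin{itemize}
\item[(i)] The map $\zeta\mapsto(x,p)\in C^0([0,T];\R^{2n})$ is continuous, and the image of $Z_b$ is relatively compact.
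\item[(ii)] There are $r,K>0$ such that, for $\zeta\in Z_b$ and $\|\delta\|\le r$, the pair $\zeta+\delta$ has finite cost and
\[
|F_\lambda(\zeta+\delta)-F_\lambda(\zeta)-\langle\nabla F_\lambda(\zeta),\delta\rangle|\le K\|\delta\|^2 .
\]
\item[(iii)] If $\zeta_j\in Z_b$ and $\nabla F_\lambda(\zeta_j)\to0$, then a subsequence converges in $L^2$ to a critical point.
\end{itemize}
\end{lemma}
\begin{proof}
On $Z_b$, (H2) gives $|x|\le R$. The coefficients of (\ref{adj}) are bounded in $L^1$, so $p$ is uniformly bounded. Then $\dot x$ and $\dot p$ are bounded in $L^2$, which gives the compactness.

Let $x+e$ be the trajectory for $\zeta+\delta$. While $|e|\le1$,
\[
|\dot e|\le K(1+|u|+|w|)|e|+K|\delta| .
\]
By Gronwall's inequality, for small $\|\delta\|$ this trajectory exists on $[0,T]$ and $\sup|e|\le K\|\delta\|$. The same inequality applied to (\ref{adj}) gives the continuity of $p$. Integrate $\frac d{dt}(p^\top e)$ over $[0,T]$ and use Taylor's formula. The remainder in (ii) is then bounded by
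\[
K\int_0^T(1+|u|+|w|)|e|^2+|e||\delta|+|\delta|^2\,dt\le K\|\delta\|^2 .
\]

In (iii), a subsequence of $(x_j,p_j)$ converges uniformly by (i). Then (\ref{grad}) shows that $\zeta_j$ converges in $L^2$. The limit has finite cost by (ii), and it is critical by continuity.
\end{proof}

\begin{lemma}\label{lem:uniform}
For each $b$ there is a $K_b$, independent of $T$, with the following property. If $|x_0|\le b$ and $J_T(u,w)+N(w)\le b$, then $\sup|x|+\|x\|\le K_b$. If moreover $p$ solves (\ref{adj}) and $u=-g(x)^\top p$, then $\sup|p|+\|p\|\le K_b$.
\end{lemma}
\begin{proof}
\underline{The state.} By (H2), $|x|\le R$. Put $a=h(x)+|u|^2+|w|^2$, so that $\int_0^Ta\le2b$. Let $A+G'C$ be Hurwitz, and let $v=x^\top Yx$ with
\[
Y(A+G'C)+(A+G'C)^\top Y=-I .
\]
Since $|Cx|^2=2h(x)+o(|x|^2)$, there are $\delta,K_0>0$ such that
\begin{equation}\label{lyap}
\dot v\le-\tfrac12|x|^2+K_0a\qquad\text{where }v\le\delta .
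\end{equation}

There are $\tau,\eta>0$ such that every trajectory segment in $|x|\le R$ of duration $\tau$ with $\int a\le\eta$ meets $\{v\le\delta/2\}$. Otherwise, take counterexamples with $\tau=j$ and $\eta=1/j$. They are equicontinuous, so a subsequence converges to a bounded solution of $\dot x=f(x)$ on $[0,\infty)$ with $h=0$ and $v\ge\delta/2$. This contradicts (H1).

We may assume $K_0\eta<\delta/2$. Then (\ref{lyap}) gives $v(x(t))<\delta$ whenever $t\ge\tau$ and $\int_{t-\tau}^ta\le\eta$. By Fubini's theorem and Chebyshev's inequality, the remaining times have measure at most $\tau+2b\tau/\eta$. At those times $\dot v\le-\frac12|x|^2+K(1+a)$, because $|x|\le R$. Integrating $\dot v$ over $[0,T]$ bounds $\|x\|$.

\underline{The costate.} The function $e=|x|+|u|+|w|$ is now bounded in $L^2$. Let $A+BG$ be Hurwitz. Since $B^\top p=-u-(g(x)-B)^\top p$, equation (\ref{adj}) can be written as
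\[
-\dot p=(A+BG)^\top p+\varrho,\qquad|\varrho|\le Ke\,(1+|p|).
\]
Let $Q>0$ solve $(A+BG)Q+Q(A+BG)^\top=-I$. Then
\[
-\frac d{dt}\,p^\top Qp\le-\tfrac12|p|^2+Ke^2(1+p^\top Qp).
\]
Gronwall's inequality, applied backward from $p(T)=0$, bounds $\sup|p|$. Integration then bounds $\|p\|$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BR} V. Benci and P. H. Rabinowitz, \emph{Critical point theorems for indefinite functionals}, Invent. Math., 52 (1979), pp.~241--273.
\bibitem{Chaperon} M. Chaperon, \emph{Lois de conservation et g\'eom\'etrie symplectique}, C. R. Acad. Sci. Paris S\'er. I Math., 312 (1991), pp.~345--348.
\bibitem{CWZ} G. Chen, Y. Wang, and Q. Zhou, \emph{Optimal $H_\infty$ control based on stable manifold of discounted Hamilton--Jacobi--Isaacs equation}, arXiv:2410.02272, 2024.
\bibitem{CES} V. Coti Zelati, I. Ekeland, and \'E. S\'er\'e, \emph{A variational approach to homoclinic orbits in Hamiltonian systems}, Math. Ann., 288 (1990), pp.~133--160.
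\bibitem{Day} M. V. Day, \emph{On Lagrange manifolds and viscosity solutions}, J. Math. Systems Estim. Control, 8 (1998).
\bibitem{DGKF} J. C. Doyle, K. Glover, P. P. Khargonekar, and B. A. Francis, \emph{State-space solutions to standard $H_2$ and $H_\infty$ control problems}, IEEE Trans. Automat. Control, 34 (1989), pp.~831--847.
\bibitem{IA} A. Isidori and A. Astolfi, \emph{Disturbance attenuation and $H_\infty$-control via measurement feedback in nonlinear systems}, IEEE Trans. Automat. Control, 37 (1992), pp.~1283--1293.
\bibitem{Jeanjean} L. Jeanjean, \emph{On the existence of bounded Palais--Smale sequences and application to a Landesman--Lazer-type problem set on $\R^N$}, Proc. Roy. Soc. Edinburgh Sect. A, 129 (1999), pp.~787--809.
\bibitem{KS} K. Kunisch and J. Schr\"oder, \emph{Local regularity analysis for Hamilton--Jacobi--Isaacs equations arising from zero-sum two-player games}, arXiv:2612.03915, 2026.
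\bibitem{LL} E. H. Lieb and M. Loss, \emph{Analysis}, 2nd ed., American Mathematical Society, 2001.
\bibitem{McC} D. McCaffrey, \emph{Graph selectors and viscosity solutions on Lagrangian manifolds}, ESAIM Control Optim. Calc. Var., 12 (2006), pp.~795--815.
\bibitem{Roos} V. Roos, \emph{Variational and viscosity operators for the evolutive Hamilton--Jacobi equation}, arXiv:1801.09889, 2018.
\bibitem{Sak} N. Sakamoto, \emph{When does stabilizability imply the existence of infinite horizon optimal control in nonlinear systems?}, arXiv:2008.13387, 2020.
\bibitem{SvdS} N. Sakamoto and A. J. van der Schaft, \emph{Analytical approximation methods for the stabilizing solution of the Hamilton--Jacobi equation}, IEEE Trans. Automat. Control, 53 (2008), pp.~2335--2350.
\bibitem{SZ} M. Schechter and W. Zou, \emph{Weak linking theorems and Schr\"odinger equations with critical Sobolev exponent}, ESAIM Control Optim. Calc. Var., 9 (2003), pp.~601--619.
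\bibitem{Soravia} P. Soravia, \emph{$H_\infty$ control of nonlinear systems: differential games and viscosity solutions}, SIAM J. Control Optim., 34 (1996), pp.~1071--1097.
\bibitem{Struwe} M. Struwe, \emph{Existence of periodic solutions of Hamiltonian systems on almost every energy surface}, Bol. Soc. Brasil. Mat., 20 (1990), pp.~49--58.
\bibitem{vdS} A. J. van der Schaft, \emph{$L_2$-gain analysis of nonlinear systems and nonlinear state feedback $H_\infty$ control}, IEEE Trans. Automat. Control, 37 (1992), pp.~770--784.
\end{thebibliography}

\end{document}
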